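# Distribution of the peak time of a bundle of vicious walkers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among $N$ non-intersecting Brownian bridges or excursions on the unit time interval, we select a bundle of $m$ consecutive walkers and ask when its center of mass is highest. For the top walker alone, this time is known to follow at large $N$ the endpoint law of a directed polymer. We prove that for the $m$ highest walkers it follows Chernoff's law as soon as $m\to\infty$, however slowly (for bridges we also need $N-m\to\infty$). The Brownian "toy model" therefore becomes exact, as $m\to\infty$, for $m$ mutually avoiding polymers with a common free endpoint. For a bundle of $m=o(N)$ bridges in the bulk of the upper half of the watermelon, we find a threshold at $m\sim\sqrt N$. Above it Chernoff's law holds. At the threshold, Brownian motion is replaced by an explicit Gaussian process with logarithmic correlations at long times. Below it, the fluctuations of the peak time are negligible on the Chernoff scale. Finally, for all the bridges except a fixed number of the lowest, we compute the limiting joint density of the maximum and of its time.

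## I. Introduction and Motivations

The position of the maximum of a strongly correlated process is known in few cases. One of them is Brownian motion in a parabolic well. If $W$ is a standard two-sided Brownian motion, put
$$\mathcal C=\operatorname*{argmax}_{v\in\mathbb R}\,[W(v)-v^2],\qquad \mathcal H=\max_{v\in\mathbb R}\,[W(v)-v^2].\tag{1}$$
The law of $\mathcal C$ was introduced by Chernoff [6], and Groeneboom [7] expressed the joint law of $(\mathcal C,\mathcal H)$ through Airy functions. In the physics of disordered systems, (1) is called the toy model [8].

Vicious walkers provide another case. Let
$$x_1(\tau)>x_2(\tau)>\dots>x_N(\tau),\qquad 0<\tau<1,$$
be non-intersecting standard Brownian bridges from $0$ to $0$ (a watermelon), or excursions (a watermelon with a wall). We label them from the top. Rambeau and Schehr [1] computed the joint law of the maximum of the top walker and of the time at which it occurs. At large $N$ this time becomes the argmax of the Airy$_2$ process minus a parabola, which is the endpoint of a directed polymer in a random medium. That limit was determined in [2–4], and convergence to it was proved in [5].

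As recalled in [1], the toy model has long served as an approximation to the polymer. It is a rough one. The Airy$_2$ process is Brownian on vanishing intervals [9], but not on the scale that selects its maximum. This suggests a question which, to our knowledge, has not been considered. *When does a group of vicious walkers reach its maximal height, and does the toy model become exact for a large group?*

We call *bundle* the walkers of ranks $k+1,\dots,k+m$, and we set
$$h(\tau)=\sum_{i=k+1}^{k+m}x_i(\tau),\qquad M=\max_{[0,1]}h=h(\tau_M).$$
Thus $\tau_M$ is the peak time of the center of mass, and the problem of [1] is $k=0$, $m=1$. Three numbers describe a bundle:
$$\mu=2\,\mathbb E\,h(\tfrac12),\qquad \theta=\Big(\frac m{\mu^2}\Big)^{1/3},\qquad \Lambda=\frac{m\,\mu}{(k+m)\sqrt N}.\tag{2}$$

Our main result is that $(\tau_M-\frac12)/\theta$ converges to $\mathcal C$ whenever $\Lambda\to+\infty$. In that regime the force exerted on the bundle by the other walkers is large, but it is almost constant over the relevant time window.

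We then solve two cases in which $\Lambda$ stays bounded. In the first, a bundle of about $\sqrt N$ walkers sits in the bulk and feels the logarithmic correlations of its neighbors. Such correlations are well known for Dyson's Brownian motion [17,18], and the position of the maximum of a log-correlated field was studied by the replica method in [11]. In the second case the bundle contains almost all the walkers, and we obtain a family of exact laws that starts from Lévy's uniform law.

Section II collects what we need about Dyson's Brownian motion. Section III proves the Chernoff limit and applies it to polymers. Sections IV and V treat the two boundary cases, and Section VI concludes. Two computations are deferred to the appendices. The letters $c,C$ denote positive constants independent of $N,k,m$.

## II. Relationship with Dyson's Brownian motion

### A. The stationary representation

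Put $\tau=(1+\tanh s)/2$. Then [5,19]
$$x_i(\tau)=\frac{\xi_i(s)}{2\cosh s},$$
where $\xi(s)$, $s\in\mathbb R$, is the stationary reversible diffusion
$$d\xi=\sqrt2\,dB-\nabla V(\xi)\,ds,\qquad V(\xi)=\tfrac12|\xi|^2-2\sum_\alpha\log\langle\alpha,\xi\rangle .\tag{3}$$
Here $B$ is a two-sided Brownian motion in $\mathbb R^N$ with $B(0)=0$. For bridges, $\alpha$ runs over the vectors $e_i-e_j$, $i<j$. For excursions it also runs over $e_i+e_j$, $i<j$, and $e_i$. The process stays in the open chamber where all $\langle\alpha,\xi\rangle>0$. Its stationary density is proportional to $e^{-V}$ and its generator is $L=\Delta-\nabla V\cdot\nabla$.

Let $\chi_i=\mathbf 1\{k<i\le k+m\}$ and $f(\xi)=\sum_i\chi_i\xi_i$. Then
$$h(\tau)=\frac{f(\xi(s))}{2\cosh s},\qquad \mathbb Ef=\mu,\qquad|\nabla f|^2=m .$$

Let $R=2\sqrt N$ for bridges and $R=2\sqrt{2N}$ for excursions. Let $\nu_{\rm sc}$ have density $\sqrt{R^2-x^2}/2\pi$, on $[-R,R]$ for bridges and on $[0,R]$ for excursions. Define $\gamma_j$ in this interval by $\nu_{\rm sc}([\gamma_j,R])=j$. Let $\nu$ be the mean counting measure of the $\xi_i$, and let $\mathcal N(a)=\#\{i:\xi_i>a\}$. We use four standard facts about the stationary law.

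- **(F1)** Since $\operatorname{Hess}V\ge1$ on a convex domain, $\mathbb P(|f-\mu|>a)\le2e^{-a^2/2m}$ [13].
- **(F2)** The points $\xi_i$ are determinantal with a symmetric kernel. Hence the mean measure of pairs of distinct points is at most $\nu\otimes\nu$, and $\operatorname{Var}\mathcal N(a)\le\mathbb E\mathcal N(a)$.
- **(F3)** $|\nu(I)-\nu_{\rm sc}(I)|\le C$ for every interval $I$ (Appendix A).
- **(F4)** By the semicircle law and the convergence of the extreme eigenvalues, $\max_j\mathbb E|\xi_j-\gamma_j|=o(\sqrt N)$. In particular $\mu=\sum_j\chi_j\gamma_j+o(m\sqrt N)$.

### B. Increments in time

The following is the forward–backward decomposition of Lyons and Zheng [12].

**Lemma 1.** *If $F$ is smooth on the open chamber, then for $T>0$*
$$\mathbb E\sup_{|s|\le T}|F(\xi(s))-F(\xi(0))|^2\le CT\,\mathbb E|\nabla F|^2 .\tag{4}$$
*Moreover*
$$\mathbb P\Big(\sup_{|s|\le T}|f(\xi(s))-f(\xi(0))|>a\Big)\le Ce^{-ca^2/mT}.\tag{5}$$

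*Proof.* Apply Itô's formula on $[0,T]$ to $F(\xi(s))$ and to $F(\xi(T-s))$, and subtract. The integrals of $LF$ cancel, leaving
$$2[F(\xi(s))-F(\xi(0))]=\mathcal M_s+\widetilde{\mathcal M}_{T-s}-\widetilde{\mathcal M}_T .$$
Here $\mathcal M$ and $\widetilde{\mathcal M}$ are the martingale parts of the forward and reversed processes, each with bracket $2\int|\nabla F|^2$. Doob's inequality gives (4). For $F=f$ both martingales are Brownian motions of variance $2m$ per unit time, which gives (5). Negative times follow by reversibility. ∎

### C. From the increments to the peak time

For $\mu>0$, define
$$W_N(v)=\frac{f(\xi(2\theta v))-f(\xi(0))}{2\sqrt{m\theta}},\qquad \Xi_N=\Big(\frac{\tau_M-\frac12}{\theta},\ \frac{M-h(\frac12)}{\sqrt{m\theta}}\Big).$$
By (5) and stationarity, $\mathbb E|W_N(v)-W_N(v')|^4\le C|v-v'|^2$. So the processes $W_N$ are always tight for locally uniform convergence.

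**Lemma 2.** *For $\mu>0$ and $u>0$,*
$$\mathbb P(|\tau_M-\tfrac12|>u\theta)\le Ce^{-cu^3}.\tag{6}$$
*Suppose that $\theta\to0$ and that $W_N\to W_\infty$ in finite-dimensional distributions, where $W_\infty(v)-v^2$ has almost surely a unique maximizer. Then $\Xi_N$ converges in law to the argmax and the maximum of $W_\infty(v)-v^2$. This holds jointly for finitely many bundles whose processes $W_N$ converge jointly.*

*Proof.* In (6) we may assume $1\le u\le1/(2\theta)$. By (F1), the event $f(\xi(0))\ge\mu/2$ fails with probability at most $2e^{-1/(8\theta^3)}\le2e^{-u^3}$. On this event, the time $s_M$ corresponding to $\tau_M$ satisfies
$$f(\xi(s_M))-f(\xi(0))\ge f(\xi(0))(\cosh s_M-1)\ge\mu s_M^2/4 .$$
By (5), this event together with $T/2<|s_M|\le T$ has probability at most $Ce^{-c\mu^2T^3/m}=Ce^{-c(T/\theta)^3}$. Since $|\tau_M-\frac12|\le|s_M|/2$, summing over $T=2^ju\theta$, $j\ge2$, gives (6).

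For $s=2\theta v$, the identity $\mu\theta^2=\sqrt{m\theta}$ gives
$$\frac{h(\tau)-h(\frac12)}{\sqrt{m\theta}}=\frac{W_N(v)}{\cosh s}-\frac{f(\xi(0))}{\mu}\,\frac{1-\operatorname{sech}s}{2\theta^2}.$$
By (F1), $f(\xi(0))/\mu\to1$ in probability. The right side therefore converges locally uniformly in law to $W_\infty(v)-v^2$, while $(\tau-\frac12)/\theta\to v$. The maximizers are tight by (6), so the continuous mapping theorem for the argmax [14] applies. ∎

For the non-degenerate continuous Gaussian processes below, uniqueness of the maximizer follows from Lemma 2.6 of [14].

## III. Distribution of the peak time for a wide bundle

### A. Statement

**Theorem 1.** *Consider bridges or excursions, and any sequence $(N,k,m)$ along which $\Lambda\to+\infty$. Then $\Xi_N\to(\mathcal C,\mathcal H)$ in law, and all moments of $(\tau_M-\frac12)/\theta$ converge to those of $\mathcal C$. If finitely many disjoint bundles of the same watermelon each satisfy $\Lambda\to+\infty$, their limits are independent.*

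Fact (F4) makes the hypothesis explicit in the following cases.

- **The $m$ highest bridges.** Here $\Lambda=\mu/\sqrt N$. The mean $\mu$ is unchanged under $m\to N-m$, and $\mu\asymp\min(m,N-m)\sqrt N$. The condition is thus $m\to\infty$ and $N-m\to\infty$. If also $m=o(N)$, then
$$(4mN)^{1/3}\,(\tau_M-\tfrac12)\to\mathcal C.\tag{7}$$
- **The $m$ highest excursions.** Here $\mu\asymp m\sqrt N$, so the only condition is $m\to\infty$. If $m=o(N)$, then (7) holds with $8mN$ in place of $4mN$.
- **Bridges with $k/N\to\alpha\in(0,\frac12)$ and $m=o(N)$.** The condition is $m/\sqrt N\to\infty$.

To prove the theorem, we replace the sharp cut in rank by a smooth cut in space and then bound the drift of the smoothed sum.

### B. Smoothing the boundary of the bundle

Introduce a length and a density,
$$\ell=(k+m)^{2/3}N^{-1/6},\qquad\bar\rho=(k+m)^{1/3}N^{1/6}.$$
From (2), and from $\mu\le Cm\sqrt N$,
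$$\bar\rho^2\ge m,\qquad \frac{\theta\bar\rho^2}{m}=\Lambda^{-2/3},\qquad \frac{\sqrt{k+m}}{m}\le C\Lambda^{-1/2}.\tag{8}$$
In particular $\theta\le\Lambda^{-2/3}\to0$ and $m\ge c\Lambda$. Put $\epsilon=\Lambda^{-1/3}$ and $w=\epsilon m/\bar\rho$. For large $\Lambda$ we have $w\le\ell$ and $\bar\rho w=\epsilon m\ge1$.

Let $I=(\gamma_{k+m},\gamma_k]$ and let $\tilde I$ be its $w$-neighborhood. Let $\bar\nu=\nu$ for bridges, and let $\bar\nu$ be the even extension of $\nu$ for excursions. The semicircle mass of $[R-t,R]$ is at least $cN^{1/4}t^{3/2}$ for $t\le2R$, so $R-\gamma_{k+m}\le C\ell$. The semicircle density at $x$ is at most $CN^{1/4}(R-x)_+^{1/2}$. Hence (F3) gives, for $x\in\tilde I$ and $t\ge w$,
$$\bar\nu([x-t,x+t])\le C+C\bar\rho\,t\,(1+t/\ell)^{1/2}\le C\bar\rho w\,(t/w)^{3/2}.\tag{9}$$
It follows that $\bar\nu(\tilde I)\le Cm$.

Fix a smooth even probability density supported in $[-1,1]$, and rescale it to $[-w,w]$. Let $\psi$ be its convolution with $\mathbf 1_I$ for bridges, and with $\mathbf 1_I-\mathbf 1_{-I}$ for excursions. Then $|\psi|\le1$ and $|\psi'|\le C/w$, and $\psi$ is odd for excursions. Define
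$$g(\xi)=\sum_i\int_0^{\xi_i}\psi(x)\,dx .$$

Because the $\xi_i$ are ordered,
$$\sum_i|\chi_i-\mathbf 1_I(\xi_i)|\le|\mathcal N(\gamma_{k+m})-k-m|+|\mathcal N(\gamma_k)-k|.\tag{10}$$
By (F2) and (F3), the right side has mean at most $C\sqrt{k+m}$. On the support of $\nu$, the function $\psi$ differs from $\mathbf 1_I$ only within distance $w$ of the endpoints of $I$. By (9), this set has mass at most $C\epsilon m$. Using (8), we obtain
$$\mathbb E|\nabla(f-g)|^2\le C\epsilon m+C\sqrt{k+m}\le Cm\Lambda^{-1/3}.\tag{11}$$

### C. The drift of the smoothed sum

The function $g$ is smooth and invariant under the reflections in the walls of the chamber, so $Lg$ extends smoothly to $\mathbb R^N$. We may therefore integrate by parts against $e^{-V}$, which is a polynomial times a Gaussian on $\mathbb R^N$. This gives Bochner's identity [13],
$$\mathbb E(Lg)^2=\mathbb E\big[\|\operatorname{Hess}g\|^2+\operatorname{Hess}V(\nabla g,\nabla g)\big],$$
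that is,
$$\mathbb E(Lg)^2=\mathbb E\Big[\sum_i\psi'(\xi_i)^2+\sum_i\psi(\xi_i)^2+2\sum_\alpha\frac{\langle\alpha,\nabla g\rangle^2}{\langle\alpha,\xi\rangle^2}\Big].\tag{12}$$

Write $\psi[x,y]=(\psi(x)-\psi(y))/(x-y)$. For $\alpha=e_i-e_j$, $e_i+e_j$ and $e_i$, the ratio $\langle\alpha,\nabla g\rangle/\langle\alpha,\xi\rangle$ equals $\psi[\xi_i,\xi_j]$, $\psi[\xi_i,-\xi_j]$ and $\psi[\xi_i,-\xi_i]$ respectively. Also
$$|\psi[x,y]|\le C\min(w^{-1},|x-y|^{-1}).$$

The terms of (12) that involve a single particle contribute at most $Cm(1+w^{-2})$. By (F2), the support of $\psi$, and a dyadic sum using (9), the pair terms contribute at most
$$C\,\bar\nu(\tilde I)\sup_{x\in\tilde I}\int\min(w^{-2},|x-y|^{-2})\,\bar\nu(dy)\le Cm\,\frac{\bar\rho}{w}\sum_{j\ge0}2^{-j/2}.$$
Since $m\le\bar\rho^2$ and $\bar\rho w=\epsilon m\ge1$, we conclude that
$$\mathbb E(Lg)^2\le C\bar\rho^2/\epsilon .\tag{13}$$

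### D. Proof of Theorem 1

Let $F=f-g$. Itô's formula for $g$ gives
$$f(\xi(s))-f(\xi(0))-\sqrt2\sum_i\chi_iB_i(s)=F(\xi(s))-F(\xi(0))-\sqrt2\int_0^s\nabla F\cdot dB+\int_0^sLg\,ds' ,$$
where for $s<0$ the integrals mean minus the integrals over $[s,0]$. By (4), the Itô isometry and stationarity, the right side has second moment at most
$$C|s|\,\mathbb E|\nabla F|^2+Cs^2\,\mathbb E(Lg)^2 .$$

The process
$$\widetilde W_N(v)=(2m\theta)^{-1/2}\sum_i\chi_iB_i(2\theta v)$$
is exactly a standard two-sided Brownian motion. Taking $s=2\theta v$ and using (8), (11) and (13), we find
$$\mathbb E|W_N(v)-\widetilde W_N(v)|^2\le C(|v|+v^2)\,\Lambda^{-1/3}.$$
Lemma 2 now gives the convergence in law, and (6) gives the convergence of the moments. Disjoint bundles involve disjoint sets of the $B_i$, so their processes $\widetilde W_N$ are independent. ∎

### E. Application to directed polymers

Let $\mathcal P_1>\mathcal P_2>\cdots$ be the parabolic Airy line ensemble, so that $\mathcal P_1(t)=\mathcal A_2(t)-t^2$. The sum $\mathcal P_1(t)+\dots+\mathcal P_m(t)$ is the optimal total energy of $m$ mutually avoiding polymers that start at the origin and all end at $t$ [10]. Its maximizer $T_m$ is thus their common endpoint when that endpoint is left free.

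**Corollary.** *As $m\to\infty$, $(m/2)^{1/3}\,T_m\to\mathcal C$ in law and with all moments.*

*Proof.* By [9], the rescaled bridges
$$2N^{1/6}\big[x_i(\tfrac12+\tfrac12N^{-1/3}t)-\sqrt N\big],\qquad i\le m,$$
converge jointly and locally uniformly in law to the $\mathcal P_i(t)$. By the Brownian Gibbs property [9], the sum of the $m$ limiting curves has almost surely a unique maximizer on any given compact interval. Together with (6), this shows that $T_m$ is well defined and that $2N^{1/3}(\tau_M-\frac12)\to T_m$ for fixed $m$. It also shows that $m^{1/3}T_m$ obeys a tail bound of the form (6), uniformly in $m$.

Now choose $N=N(m)\ge m^2$ so large that the laws of $(4mN)^{1/3}(\tau_M-\frac12)$ and $(m/2)^{1/3}T_m$ are within Prokhorov distance $1/m$, and apply (7). ∎

Since $\operatorname{Var}\mathcal C\approx0.2636$ [21], we get $\operatorname{Var}T_m\sim0.418\,m^{-2/3}$. For a single polymer the true variance is $0.2409$ [2].

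## IV. Distribution of the peak time for a thin bundle in the bulk

### A. Statement

In this section we consider bridges with $k/N\to\alpha\in(0,\frac12)$. Define $\omega\in(0,\pi/2)$ by $\pi\alpha=\omega-\sin\omega\cos\omega$. For $m=o(N)$, (F4) gives
$$\theta\sim(4mN\cos^2\omega)^{-1/3}.$$
For $t\ge0$, put
$$\mathcal V(t)=\frac2\pi\int_0^\infty\frac{(1-\cos q)(1-e^{-qt})}{q^3}\,dq=\frac{4t\arctan(1/t)+\log(1+t^2)-t^2\log(1+t^{-2})}{2\pi}.$$
Then $\mathcal V(t)\sim t$ as $t\to0$, and $\mathcal V(t)\sim\pi^{-1}\log t$ as $t\to\infty$. Let $W_\lambda$ be the continuous centered Gaussian process with
$$W_\lambda(0)=0,\qquad \mathbb E\,[W_\lambda(v)-W_\lambda(v')]^2=\mathcal V(\lambda|v-v'|)/\lambda .$$

**Theorem 2.** *Under these assumptions, suppose that $m/\sqrt N\to b\in[0,\infty)$.*

*(i) If $b>0$, then $\Xi_N$ converges in law to the argmax and the maximum of $W_\lambda(v)-v^2$, where*
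$$\lambda=\frac{4\sin^2\omega}{\pi\,(4\cos^2\omega)^{1/3}}\;b^{-4/3}.$$

*(ii) If $b=0$, which includes a single walker, then $(\tau_M-\frac12)/\theta\to0$ in probability.*

Together with Theorem 1, this places the threshold for Chernoff's law at $m\sim\sqrt N$.

We use the local semicircle law and the rigidity estimates of [16], in the following form for the GUE. Let
$$S(z)=\sum_i\frac1{z-\xi_i},\qquad \delta(z)=S(z)-\int\frac{\nu_{\rm sc}(dx)}{z-x}.$$
Fix $p\ge1$ and $\varepsilon>0$. Then
$$\|\delta(z)\|_{L^p}\le\frac{CN^\varepsilon}{|\operatorname{Im}z|},\qquad\|\mathcal N(\gamma_j)-j\|_{L^p}\le CN^\varepsilon,\qquad\|\xi_j-\gamma_j\|_{L^p}\le CN^{\varepsilon-1/2},\tag{14}$$
for $|z|\le20\sqrt N$ with $|\operatorname{Im}z|\ge N^{-1/3}$, and for $j/N$ in a compact subset of $(0,1)$.

### B. Gaussian fluctuations of the bundle

Write $\gamma_k=2\sqrt N\cos\omega_N$, so that $\omega_N\to\omega$. The local density, the width of the bundle and its relaxation rate are
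$$\rho=\frac{\sqrt N\sin\omega_N}{\pi},\qquad \ell_0=\frac m\rho,\qquad\kappa=\frac{2\pi\rho^2}{m}\asymp\frac Nm .$$

**Lemma 3.** *If $N^{1/4}\le m\le C\sqrt N$, then*
$$Z_N(t)=\sqrt{\kappa/m}\,[f(\xi(t/\kappa))-f(\xi(0))]$$
*converges in finite-dimensional distributions to a centered Gaussian process with stationary increments and variance $2\mathcal V(|t|)$.*

*Proof.* We integrate the equation for the logarithmic potential along its characteristics, a method used for instance in [17].

*Step 1: a martingale representation.* Let $\Phi(z,s)=\sum_i\log(z-\xi_i(s))$. Itô's formula and (3) give
$$d\Phi=-\sqrt2\sum_i\frac{dB_i}{z-\xi_i}+(zS-S^2-N)\,ds .$$
Put $z(\zeta)=2\sqrt N\cosh\zeta$ with $\operatorname{Re}\zeta>0$. The Stieltjes transform of $\nu_{\rm sc}$ is then $\sqrt Ne^{-\zeta}$, and the drift above equals $z'(\zeta)\delta-\delta^2$.

The function
$$D(\zeta,s)=\Phi(z(\zeta),s)-\int\log(z(\zeta)-x)\,\nu_{\rm sc}(dx)$$
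satisfies $\partial_\zeta D=z'(\zeta)\delta$. Therefore, for $r>-1$,
$$D(\zeta,r)=D(\zeta+r+1,-1)+\mathcal M(\zeta,r)-\int_{-1}^r\delta(z(\zeta+r-s),s)^2\,ds,\tag{15}$$
where
$$\mathcal M(\zeta,r)=-\sqrt2\int_{-1}^r\sum_i\frac{dB_i(s)}{z(\zeta+r-s)-\xi_i(s)} .$$

Fix $\eta>0$ and $u,t\in\mathbb R$. Take $r=t/\kappa$, and choose $\zeta$ so that $z(\zeta)=\gamma_k+\ell_0(i\eta-u)$. Then
$$\zeta=i\omega_N+\frac{\eta+iu+o(1)}\kappa,\qquad \operatorname{Im}z(\zeta+y)\ge c\sqrt N(\kappa^{-1}+y)\quad(0\le y\le2).$$
Here and below in this proof, constants may depend on the fixed parameters.

By (14), the last term of (15) is $O(N^{2\varepsilon}/m)$ in $L^1$. The first term on its right side differs from its value at $r=0$ by $O(N^\varepsilon/\kappa)$ in $L^1$. Both errors vanish for small $\varepsilon$. Hence the time increments of $D$ equal those of $\mathcal M$ up to $o(1)$ in probability.

*Step 2: the brackets.* Let $(\zeta',r')$ be a second such pair, where $\zeta'$ may be replaced by its complex conjugate. The bracket of the two stochastic integrals is
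$$-2\int_{-1}^{r\wedge r'}\frac{S(z)-S(z')}{z-z'}\,ds,\qquad z=z(\zeta+r-s),\quad z'=z(\zeta'+r'-s).$$
By (14), the divided difference of $\delta$ is at most $CN^\varepsilon/\min(|\operatorname{Im}z|,|\operatorname{Im}z'|)^2$ in $L^1$. When $z$ and $z'$ lie in the same half-plane, this uses Cauchy's formula. So $\delta$ contributes $O(N^\varepsilon/m)$ to the bracket. The semicircle part contributes
$$\int_{-1}^{r\wedge r'}\frac{2\,ds}{e^{\zeta+\zeta'+r+r'-2s}-1}=\log\frac{1-e^{-(\zeta+\zeta'+r+r'+2)}}{1-e^{-(\zeta+\zeta'+|r-r'|)}} .$$

The numerator depends on $t,t'$ only through $o(1)$. The same is true of the denominator when $\zeta+\zeta'\to2i\omega$. In the conjugate case,
$$\zeta+\zeta'+|r-r'|=\frac{2\eta+|t-t'|+i(u-u')+o(1)}\kappa .$$
The bracket of the imaginary parts is therefore
$$-\tfrac12\log\big|2\eta+|t-t'|+i(u-u')\big|+o(1),\tag{16}$$
up to a deterministic term that does not depend on $t,t'$ and cancels in increments.

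Any finite linear combination of increments of $\operatorname{Im}\mathcal M$ is thus the terminal value of a continuous martingale whose bracket converges in probability to a constant. It is therefore asymptotically Gaussian, with the covariance given by (16).

*Step 3: back to the bundle.* Let $P_\eta(u)=\eta/[\pi(u^2+\eta^2)]$, and consider a finite sum $\Psi(u)=\sum_ac_aP_\eta(u-u_a)$. Put
$$g=\frac{\ell_0}\pi\sum_ac_a\operatorname{Im}\Phi\big(\gamma_k+\ell_0(i\eta-u_a)\big),\qquad\text{so that}\qquad\partial_ig=\Psi\Big(\frac{\gamma_k-\xi_i}{\ell_0}\Big).$$
We have $\ell_0^2=2\pi m/\kappa$ and, for $t\ge0$,
$$\log\Big|\frac{2\eta+t+iu}{2\eta+iu}\Big|=\int_0^\infty\cos(qu)\,e^{-2\eta q}\,\frac{1-e^{-qt}}q\,dq .$$
By Step 2, the process $\sqrt{\kappa/m}\,[g(\xi(t/\kappa))-g(\xi(0))]$ has a centered Gaussian limit with stationary increments and variance
$$\frac2\pi\int_0^\infty|\hat\Psi(q)|^2\,\frac{1-e^{-q|t|}}q\,dq,\qquad\hat\Psi(q)=\int\Psi(u)e^{iqu}du.\tag{17}$$

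Next, $I=(\gamma_{k+m},\gamma_k]$ has length $\ell_0(1+o(1))$. By (10), (14) and (F3), the latter applied to a function of bounded variation,
$$\limsup_{N\to\infty}\;m^{-1}\mathbb E|\nabla(f-g)|^2\le2\|\mathbf 1_{[0,1]}-\Psi\|_{L^2}^2 .$$
Riemann sums of $\mathbf 1_{[0,1]}*P_\eta$, with $\eta$ small, make the right side arbitrarily small. By (4), the rescaled increments of $f-g$ are then arbitrarily small in $L^2$. Finally, (17) is continuous in $\Psi\in L^2$, and it equals $2\mathcal V(|t|)$ for $\Psi=\mathbf 1_{[0,1]}$. ∎

### C. Proof of Theorem 2

We have $W_N(v)=Z_N(2\kappa\theta v)/(2\sqrt{\kappa\theta})$. In case (i), $2\kappa\theta\to\lambda$. Lemma 3 and tightness then give $W_N\to W_\lambda$, and Lemma 2 applies.

In case (ii), $\kappa\theta\to\infty$. By Lemma 2 with $W_\infty=0$, it suffices to show that $\mathbb EW_N(v)^2\to0$. Passing to subsequences, we distinguish two ranges of $m$.

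If $m<N^{1/4}$, then (14) gives $\operatorname{Var}f\le Cm^2N^{2\varepsilon-1}$. Hence
$$\mathbb EW_N(v)^2\le Cm^{4/3}N^{2\varepsilon-2/3}\to0 .$$

If $m\ge N^{1/4}$, let $e(s)=\mathbb E[f(\xi(s))-f(\xi(0))]^2$. By reversibility and the spectral theorem, $e(s)$ is a positive mixture of the functions $1-e^{-sx}$, $x\ge0$. So $e(s)/s$ is nonincreasing for $s>0$. For fixed $T>0$ and $v\ne0$, we eventually have $2\theta|v|\ge T/\kappa$, and then
$$\mathbb EW_N(v)^2\le\frac{|v|}{2T}\,\mathbb EZ_N(T)^2\longrightarrow|v|\,\frac{\mathcal V(T)}T .$$
The second moments converge by Lemma 3 and (5). Letting $T\to\infty$ completes the proof. ∎

## V. Distribution of the peak time for almost all the walkers

The sum of all $N$ bridges is $\sqrt N$ times a standard Brownian bridge $B_0$, so its peak time is uniform on $[0,1]$. Removing even one walker changes this law at leading order. Below, $D_\nu$ is the parabolic cylinder function.

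**Theorem 3.** *Consider bridges with $k=0$ and $m=N-j$, where $j\ge0$ is fixed. As $N\to\infty$, the pair $(M/\sqrt N,\tau_M)$ converges in law to the maximum and the argmax of*
$$B_0(\tau)+2j\sqrt{\tau(1-\tau)} .\tag{18}$$
*Their joint density, for $H>0$ and $0<\tau<1$, is*
$$P_j(H,\tau)=\sqrt{\frac\pi2}\;\frac{e^{-H^2}}{[\tau(1-\tau)]^{3/2}}\;G_j\Big(H\sqrt{\tfrac\tau{1-\tau}}\Big)\,G_j\Big(H\sqrt{\tfrac{1-\tau}\tau}\Big),\tag{19}$$
*where $G_j$ is the continuous function on $(0,\infty)$ with Mellin transform*
$$\int_0^\infty a^{\nu-1}G_j(a)\,da=\frac1{D_{-\nu}(2j)},\qquad\nu>0 .$$

*Proof.* The difference between $h(\tau)/\sqrt N$ and (18) is
$$-\sum_{i>N-j}\frac{\xi_i(s)/\sqrt N+2}{2\cosh s}.$$
Cut the $s$-axis into unit intervals and apply (4) with $F=\xi_i$ on each of them. The supremum of the absolute difference then has mean at most
$$C\sum_{i>N-j}\big(\mathbb E|\xi_i/\sqrt N+2|+N^{-1/2}\big),$$
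which tends to zero by (F4). The process (18) has a unique maximizer, so the convergence follows. Its density is computed in Appendix B. ∎

For $j=0$ we have $G_0(a)=\sqrt{2/\pi}\,a\,e^{-a^2/2}$. Formula (19) then reduces to
$$\sqrt{2/\pi}\;H^2[\tau(1-\tau)]^{-3/2}e^{-H^2/[2\tau(1-\tau)]},$$
the classical result for one bridge. At the other end, Theorem 1 and a diagonal argument show that the argmax of (18), centered at $\frac12$ and multiplied by $(2j)^{2/3}$, converges to $\mathcal C$ as $j\to\infty$.

## VI. Conclusion

The peak time of the $m$ highest of $N$ non-intersecting bridges has three regimes at large $N$. For fixed $m$ it is the common endpoint of $m$ directed polymers. When both $m$ and $N-m$ are large, it follows Chernoff's law. For fixed $N-m$ it has the explicit law (19). A bundle in the bulk follows Chernoff's law when it contains many more than $\sqrt N$ walkers, and it crosses over to a log-correlated regime at $m\sim\sqrt N$.

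Below that threshold we have shown only that the fluctuations of $\tau_M$ are $o(\theta)$. Theorem 2 suggests that their true scale is $N^{-1/2}$, down to a single walker, with a limit law of the kind considered in [11]. We have not proved this. It would require control of the extremes of one inner walker to the precision of the distance between neighboring paths.

## Appendix A: Mean number of walkers in an interval

For bridges, $\xi$ is the spectrum of a GUE matrix. Fact (F3) is then the theorem of Götze and Tikhomirov [15]: the expected spectral distribution function of the $N\times N$ GUE is within $C/N$ of the semicircle distribution function, uniformly.

For excursions, let $A$ be a real antisymmetric matrix of size $2N+1$ with independent standard Gaussian entries above the diagonal. Let $A'$ be its principal minor of size $2N$. The positive eigenvalues of $iA$ have the law of $\xi$. Let $\phi_n$ be the orthonormal Hermite functions for the weight $e^{-x^2/2}$. The positive eigenvalues of $iA$ and $iA'$ have mean densities [20]
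$$2\sum_{n<N}\phi_{2n+1}^2\qquad\text{and}\qquad2\sum_{n<N}\phi_{2n}^2 .$$
The average of these two densities is the mean density of the GUE of size $2N$. By interlacing, the numbers of eigenvalues of $iA$ and $iA'$ above any level differ by at most one. So (F3) follows from the GUE case.

## Appendix B: A Brownian bridge plus a semicircle

We split the path at its maximum, as in [7,22]. Parabolic cylinder functions enter as they do for Brownian motion with a square-root boundary [23].

Put $c_0=2j$, and let $U$ be the stationary Ornstein–Uhlenbeck process with covariance $e^{-|s-s'|}$. Then (18) equals $(U(s)+c_0)/(2\cosh s)$. It lies below $H$ exactly when
$$Y(s)=2H\cosh s-c_0-U(s)>0 .$$
After any time $s$, the process $Y$ evolves according to
$$dY=(2ae^{u}-c_0-Y)\,du+\sqrt2\,dB,\qquad u\ge0,\quad a=He^s .$$
Let $q(y,a)$ be the probability that this process, started from $y$, never hits $0$. It is a bounded solution of a parabolic equation with smooth coefficients and vanishes at $y=0$, so it is smooth up to that boundary. Put $q_1(a)=\partial_yq(0,a)$. Comparison on $0\le u\le1$ with a Brownian motion of constant drift $2ea$ gives $q(y,a)\le C(1+a)y$.

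### 1. The joint density

Let $p$ be the standard Gaussian density, and let $\sigma_H$ be the first time $s$ at which (18) reaches $H$. By reversibility, the density of $Y(s)$ on the event $\{\sigma_H>s\}$ is
$$p(2H\cosh s-c_0-y)\,q(y,He^{-s}).$$
Its flux at $y=0$ is the density of $\sigma_H$, namely $p(2H\cosh s-c_0)\,q_1(He^{-s})$.

Let $(H_*,s_*)$ be the maximum and its time, and let $\varphi$ be continuous with compact support in $(0,\infty)\times\mathbb R$. Since $\sigma_H\to s_*$ as $H\uparrow H_*$,
$$\mathbb E\varphi(H_*,s_*)=\lim_{d\downarrow0}\frac1d\int dH\;\mathbb E\big[\varphi(H,\sigma_H);\,H<H_*\le H+d\big].$$
By the strong Markov property, given $\sigma_H=s$ the last event has probability $q(2d\cosh s,(H+d)e^s)$. Dominated convergence shows that $(H_*,s_*)$ has density
$$2\cosh s\;p(2H\cosh s-c_0)\,q_1(He^s)\,q_1(He^{-s}).$$
Define
$$G_j(a)=(2\pi)^{-1/2}e^{-c_0^2/4}\,e^{c_0a-a^2/2}\,q_1(a).$$
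The density becomes $2\sqrt{2\pi}\,\cosh s\;e^{-H^2}G_j(He^s)\,G_j(He^{-s})$. Since $ds=d\tau/[2\tau(1-\tau)]$, this is (19).

### 2. The Mellin transform

The process $Y+c_0$ is the Doob transform of the Ornstein–Uhlenbeck process by the space-time harmonic function $\exp(ae^ux-a^2e^{2u}/2)$. Let $T$ be the time at which the untransformed process, started from $c_0+y$, hits $c_0$. Girsanov's theorem gives
$$e^{a(c_0+y)-a^2/2}\,q(y,a)=e^{a(c_0+y)-a^2/2}-\mathbb E\exp\big(c_0ae^T-a^2e^{2T}/2\big).\tag{20}$$

For $\nu>0$, let
$$K_\nu(x)=\int_0^\infty a^{\nu-1}e^{ax-a^2/2}\,da=\Gamma(\nu)\,e^{x^2/4}D_{-\nu}(-x).$$
The function $x\mapsto K_\nu(-x)$ solves $K''-xK'=\nu K$ and is bounded at $+\infty$. Hence $\mathbb Ee^{-\nu T}=K_\nu(-c_0-y)/K_\nu(-c_0)$. The Mellin transform of (20) in $a$ is therefore
$$K_\nu(c_0+y)-K_\nu(c_0)\,\frac{K_\nu(-c_0-y)}{K_\nu(-c_0)} .$$
Divide by $y$ and let $y\downarrow0$, using the bound on $q$. The Wronskian of $D_{-\nu}(x)$ and $D_{-\nu}(-x)$ is $\sqrt{2\pi}/\Gamma(\nu)$, so the limit is
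$$\frac{K_\nu'(c_0)K_\nu(-c_0)+K_\nu(c_0)K_\nu'(-c_0)}{K_\nu(-c_0)}=\frac{\sqrt{2\pi}\,e^{c_0^2/4}}{D_{-\nu}(c_0)} .$$
This is the stated transform of $G_j$. ∎
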